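# A Tuning-Free Warm-Restart Sine Method with the Minimax Rate under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Soheil Shamaee and Fathi Hafshejani proved that stochastic gradient descent (SGD) with a sine step size has error $O(T^{-2/3})$ on smooth Polyak–Łojasiewicz (PL) functions, when the smoothness constant is known and the variance is bounded. This paper gives a warm-restart method built from sine cycles that is told no problem parameter. If the noise has a bounded $p$-th moment for an unknown $p\in(1,2]$, its expected error after $O(T)$ stochastic gradients is

$$O\Big(\Delta e^{-cT/\kappa}+\frac{\sigma^2}{\mu}\big(\kappa/T\big)^{2(p-1)/p}\Big),\qquad \kappa=L/\mu,$$

once $T$ exceeds an explicit threshold. This matches the lower bound for fully tuned methods, with no logarithmic factor. Adaptation therefore has only a one-time cost, independent of the target accuracy. Asymptotically, the same method also adapts to the smoothness, PL constant and noise level near the solution set.

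**Keywords:** stochastic gradient descent; warm restarts; parameter-free optimization; heavy-tailed noise

**MSC:** 90C15; 90C26

## 1. Introduction

The behavior of SGD is governed by its step size, and the best step size depends on quantities that are rarely available. Annealing schedules with warm restarts [2] are a popular way to reduce this dependence. The PL condition allows such schedules to be compared without assuming convexity.

Under this condition, Li, Zhuang and Orabona [3] proved the rate $O(T^{-2/3})$ for the cosine step size. Soheil Shamaee and Fathi Hafshejani [1, Theorem 2] obtained the same rate for the sine step size. Exponential step sizes give $O(\ln^2T/T)$ [3], later sharpened to $O(\ln T/T)$ [4]. These results use the smoothness constant $L$. Exponential schedules can be run without $L$, but the objective may then grow exponentially at first [5]. When both $L$ and the PL constant $\mu$ are known, the noise term $O(L\sigma^2/(\mu^2T))$ is attainable [6].

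Ou and Wang [7] recently proved a lower bound for PL functions that also covers infinite variance. They matched it up to logarithms with a tuned method, and proposed removing the knowledge of the noise and PL parameters as a further direction.

For finding stationary points, grid search removes tuning under bounded noise at the cost of logarithmic factors [8,9]. Normalized SGD tolerates an unknown tail index, with a slower guarantee [10]. The variance-reduced method of [11] adapts to the smoothness and the moment orders, given a bound on the initial gap.

### Contribution

This paper improves Theorem 2 of [1] in the following ways.

- **Optimal rate under weaker noise assumptions.** The rate $T^{-2/3}$ becomes $T^{-1}$ under bounded variance. The bound has the minimax order in all parameters for every $p\in(1,2]$ (Theorem 1).
- **No tuning.** The method knows none of $L$, $\mu$, $\sigma$, $p$ or the initial gap, and needs no bounds on them. It never evaluates the objective.
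- **No lasting price.** The initial step size is arbitrary and affects only the threshold on $T$, through its logarithm. This answers the question of [7] for unconstrained problems, in expectation.
- **Local constants.** The leading term is eventually governed by the constants on an arbitrarily low sublevel set. The global condition number enters only through its logarithm (Theorem 2).

Section 2 describes the method, and Section 3 contains the analysis. Section 4 compares the result with earlier bounds and states its limitations. Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Pi$ is the projection onto the unit ball. We write $G(x)=\|\nabla f(x)\|$ and $|X|_m=(\mathbb E\|X\|^m)^{1/m}$. The letters $C,c$ denote positive constants that depend only on $p$ and may change between occurrences. In a hypothesis, $C$ is sufficiently large. Statements about a subroutine hold conditionally on the history at the time it is called.

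## 2. Problem Formulation and Methodology

We minimize $f:\mathbb R^d\to\mathbb R$, for example an empirical risk, with $f^*=\inf f>-\infty$. The assumptions are as follows.

*A1:* The gradient $\nabla f$ is $L$-Lipschitz.

*A2:* For some $\mu>0$ and all $x$, we have $\frac12G(x)^2\ge\mu(f(x)-f^*)$.

*A3:* For some $p\in(1,2]$, an oracle call at $x$ returns a vector $g$ such that, conditionally on the past,

$$\mathbb E g=\nabla f(x),\qquad \mathbb E\|g-\nabla f(x)\|^p\le\sigma^p.$$

The case $p=2$ is the setting of [1], where unbiasedness is implicit. Given a non-optimal starting point $x_1$ and an arbitrary $\eta_0>0$, put

$$q=1-\frac1p,\quad \kappa=\frac L\mu\ge1,\quad \Delta=f(x_1)-f^*,\quad \ell=1+|\log_2(\eta_0L)|,\quad Q=\Big(\frac{\sigma^2}{\mu\Delta}\Big)^{1/(2q)}.$$

These quantities appear only in the analysis.

### 2.1. Step Size and Gradient Estimates

A cycle of length $t\ge2$ uses the sine weights of [1]:

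$$h_s=2\sin^2\Big(\frac{t-s}{4t}\pi\Big)\quad(1\le s\le t),\qquad H=\sum_{s=1}^th_s.$$

We also need three known estimation devices.

**Est$(x,b)$** forms seven means, each of $b$ calls at $x$. It returns the mean that is the center of the smallest ball containing at least four of the seven. This is the robust estimator of Nemirovski and Yudin; see [12].

**Select$(Y,b)$** pads the list $Y$ by repetition to the next power of two and returns the winner of a knockout tournament, in the manner of [13]. In round $i=0,1,\dots$, both players of each match receive a fresh estimate $\mathrm{Est}(\cdot,\lceil b(3/2)^i\rceil)$. The smaller norm wins.

**Line$(z,v,t)$** draws independent uniform $\theta_s\in[\frac{s-1}t,\frac st]$ and obtains $g_s$ by a call at $z+\theta_sv$, for $s=1,\dots,t$. It returns $-\frac1t\sum_s\langle g_s,v\rangle$, an estimate of $f(z)-f(z+v)$. Stochastic line integrals are also used in [7,14].

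### 2.2. Warm-Restart Cycles

The first kind of cycle is SGD with the sine step size.

**Descend$(z,\eta,t)$** sets $y_1=z$ and $y_{s+1}=y_s-\eta h_s\,\mathrm{Est}(y_s,1)$ for $s=1,\dots,t$. It returns $\mathrm{Select}((y_1,\dots,y_t),1)$.

The second kind aims at a gradient norm of order $\tau$ while traveling a distance of at most $\rho$. Its direction is the clipped momentum of Cutkosky, Mehta and Orabona [14], with a scale $M_s$ that reacts to the observed noise.

**Trial$(z,\tau,\rho,t)$** starts from $y_1=z$, $u_0=0$, $S_0=0$ and $Z_0=\tau$, and uses the step lengths $\gamma_s=\rho h_s/H$. For $s=1,\dots,t$, it obtains $g_s$ and then $g_s'$ by two calls at $y_s$, and sets

$$M_s=\tau t\,2^{-\tau t/Z_{s-1}},\qquad u_s=\Pi(u_{s-1}+g_s/M_s),\qquad y_{s+1}=y_s-\gamma_su_s,$$

$$a_s=\min\Big\{\frac{\|g_s-g_s'\|^2}{2M_s},\,2\|g_s-g_s'\|\Big\},\qquad S_s=S_{s-1}+a_s-\tau,\qquad Z_s=\max\{Z_{s-1},S_s\}.$$

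The trial *passes* if $\mathrm{Line}(z,y_{t+1}-z,t)\ge2\tau\rho$. Its *candidate* is $y_s$ with probability $\gamma_s/\rho$.

The next procedure restarts trials of doubling length over a shrinking set of radii. It divides its budget as in successive halving [15].

**Search$(z,\tau,\eta,n)$**, for $n\ge2$ a power of two, uses the radii $\rho_i=2^i\eta\tau$. It starts with $w=z$ and $\alpha_{\log_2n}=0$. For $k=\log_2n-1,\dots,0$, it performs the following round, and at the end it returns $w$.

1. Put $t_k=n2^{-k}$ and $I_k=\{i\in\mathbb Z:|i|\le2^{4k/5}\}\cup\{\alpha_{k+1},\dots,\alpha_{k+1}+k\}$.
2. For each level $i\in I_k$, run $\mathrm{Trial}(z,\tau,\rho_i,t_k)$ a total of $2k+25$ times.
3. Let $\alpha_k$ be the least level in $I_k$ at which no trial passes, or $0$ if there is none.
4. Replace $w$ by $\mathrm{Select}(Y,t_k)$, where $Y$ consists of $w$ and the candidates of this round.

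The last procedure replaces $\eta_0$ by a step size of roughly the right scale.

**Calibrate$(n)$** puts $J=\lceil n^{1/4}\rceil$ and $v=\mathrm{Est}(x_1,n)$. For each $\eta=2^j\eta_0$ with $|j|\le J$, it takes the median of $2J+1$ runs of $\mathrm{Line}(x_1,-\eta v,J^2)$. It returns the least $\eta$ whose median is below $\eta\|v\|^2/2$, or $\eta_0$ if there is none.

### 2.3. Algorithm

Stages I and II below produce the linear rate, and Stage III produces the noise term. Points are compared by estimated gradient norms, as in [8,9]. Each step of Stage III takes its target from the point retained so far, a device also found in [11].

**Algorithm 1** Tuning-free warm restarts with sine cycles

**Input:** $x_1$, any $\eta_0>0$, and an integer $T\ge2$.

**Stage I.** For every integer $j$ with $j^2<T$, run $\mathrm{Descend}(x_1,2^j\eta_0,\lceil 2T/(1+j^2)\rceil)$. Apply $\mathrm{Select}(\cdot,1)$ to $x_1$ and these outputs, and call the result $z_{\rm I}$.

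**Stage II.** For $t=2,4,8,\dots$, set $z=z_{\rm I}$ and $v=\|\mathrm{Est}(z_{\rm I},t)\|$. Then, for each integer $|j|\le\sqrt{T/t}$ in turn, repeat the following *block* of length $t$ until it is rejected.

- Compute $y=\mathrm{Descend}(z,2^j\eta_0,t)$ and $v'=\|\mathrm{Est}(y,t)\|$.
- If $v'\le v/2$, accept the block and set $(z,v)=(y,v')$. Otherwise reject it.

Stop the stage before the total length of the blocks would exceed $T$. Apply $\mathrm{Select}(\cdot,1)$ to $z_{\rm I}$ and all the points $y$, and call the result $z_{\rm II}$.

**Stage III.** Set $z=z_{\rm II}$. For $n=2,4,8,\dots$ with $n\le T$, compute $\tau=10^{-6}\|\mathrm{Est}(z,n)\|$. If $\tau>0$, set

$$z\leftarrow\mathrm{Select}\big((z,\ \mathrm{Search}(z,\tau,\eta_0,n),\ \mathrm{Search}(z,\tau,\mathrm{Calibrate}(n),n)),\ n\big).$$

**Output:** $\hat x_T=z$.

Select uses $O(|Y|b)$ oracle calls, Descend and Trial use $O(t)$, and Calibrate uses $O(n)$. Search uses $O(n\sum_k(2^{4k/5}+k)(k+1)2^{-k})=O(n)$ calls. Hence Algorithm 1 always makes at most $C_0T$ calls, where $C_0$ is an absolute constant.

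## 3. Convergence

We first analyze the subroutines under A1 and A3 alone, and then bring in the PL condition.

We use the Euclidean form of the von Bahr–Esseen inequality [16]. If $X_1,\dots,X_t$ are martingale differences with $|X_s|_p\le a$, then

$$\Big|\sum_{s=1}^tX_s\Big|_p\le2a\,t^{1/p}.\tag{1}$$

It follows by iterating the standard inequality $\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2\|y\|^p$.

### 3.1. Convergence Without the PL Condition

**Lemma 1.** *The weights $h_s$ are non-increasing and lie in $[0,1]$, and $H\ge t/16$.*

**Proof.** The angles decrease and lie in $[0,\pi/4]$. Since $\sin x\ge2x/\pi$ there, $H\ge(t-1)(2t-1)/(12t)\ge t/16$. □

The next lemma controls the three estimators. The error of Select does not grow with the length of the list.

**Lemma 2.** *Under A1 and A3, the following bounds hold.*

*I. $|\mathrm{Est}(x,b)-\nabla f(x)|_3\le C\sigma b^{-q}$.*

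*II. $G(\mathrm{Select}(Y,b))\le\min_{y\in Y}G(y)+\zeta$, where $\zeta\ge0$ and $|\zeta|_3\le C\sigma b^{-q}$.*

*III. $\mathbb E|\mathrm{Line}(z,v,t)-(f(z)-f(z+v))|\le2\sigma\|v\|t^{-q}+L\|v\|^2t^{-3/2}$.*

**Proof.** I. By (1), each mean has conditional expected error at most $2\sigma b^{-q}$. Suppose that four means lie within $r$ of $\nabla f(x)$. Then the chosen ball has radius at most $2r$ and contains one of them, so the error is at most $3r$. By Markov's inequality, applied conditionally, the supposition fails with probability at most $35(2\sigma b^{-q}/r)^4$. Integrating this tail gives the claim.

II. Follow the path from a best leaf to the root. At each match on this path, the value of $G$ increases by at most the sum of the two estimation errors. By item I, the total $\zeta$ satisfies $|\zeta|_3\le C\sigma b^{-q}\sum_i(3/2)^{-iq}$.

III. By (1), the oracle noise contributes at most the first term. The variables $-\langle\nabla f(z+\theta_sv),v\rangle$ are independent, and each ranges over an interval of length at most $L\|v\|^2/t$. Their average has mean $f(z)-f(z+v)$ and standard deviation at most $L\|v\|^2t^{-3/2}$. □

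**Lemma 3.** *If $\eta\le1/L$, then $y=\mathrm{Descend}(z,\eta,t)$ satisfies*

$$G(y)\le\sqrt{\frac{32(f(z)-f^*)}{\eta t}}+\zeta,\qquad|\zeta|_2\le C\sigma.$$

**Proof.** Let $e_s$ be the error of the estimate at $y_s$. Smoothness and $\eta h_s\le1/L$ give

$$f(y_{s+1})\le f(y_s)-\tfrac12\eta h_sG(y_s)^2+\tfrac12\eta h_s\|e_s\|^2.$$

Therefore $\min_sG(y_s)^2\le2(f(z)-f^*)/(\eta H)+\sum_sh_s\|e_s\|^2/H$. Now apply Lemmas 1 and 2. □

For a target $\tau>0$, define

$$B=1+(8\sigma/\tau)^{1/q},\qquad\text{so that}\qquad\sigma\le\tau B^q/8.\tag{2}$$

A tuned method would use a momentum scale of order $\tau B$. The next lemma shows that the rule for $M_s$ keeps the noise under control without exceeding that order.

**Lemma 4.** *If $t\ge CB$, then with probability at least $7/8$ a trial satisfies $M_t\le2\tau B$ and $\sum_sa_s\le2\tau t$.*

**Proof.** Put $\nu=\log_2(t/B)\ge2$, and let $\mathbb E_s$ denote expectation given the history before step $s$. If $Z_{s-1}\ge\tau t/\nu$, then $M_s\ge\tau B$. Since $a_s\le2\|g_s-g_s'\|^pM_s^{1-p}$, (2) then gives

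$$\mathbb E_sa_s\le8\sigma^p(\tau B)^{1-p}\le\tau.$$

Let $V_s=\sum_{i\le s}(a_i-\mathbb E_ia_i)$ and $W=\max_sa_s+2\max_s|V_s|$. Note that $Z_0<\tau t/\nu$. If $Z$ first reaches $\tau t/\nu$ at step $s_0$, then $S_{s_0}\le\tau t/\nu+a_{s_0}$, and $S_s\le S_{s_0}+V_s-V_{s_0}$ for $s>s_0$. In every case, therefore, $Z_t\le\tau t/\nu+W$.

We have $|a_s|_p\le4\sigma$, so $\mathbb E\max_sa_s\le4\sigma t^{1/p}$. Together with (1), (2) and Doob's inequality, this gives

$$\Pr(W>\tau t/\nu^2)\le\frac{C\sigma t^{1/p}\nu^2}{\tau t}\le C\nu^22^{-q\nu}\le\frac18$$

when $t/B$ is large enough. Outside this event, $Z_t\le\tau t/(\nu-1)$. Hence $M_t\le\tau t2^{1-\nu}=2\tau B$ and $\sum_sa_s=S_t+\tau t\le2\tau t$. □

**Lemma 5.** *Consider $\mathrm{Trial}(z,\tau,\rho,t)$, and call a point $y$ good if $G(y)\le350\tau$.*

*I. If $t\ge CB$ and $16L\rho B\le\tau t$, then with probability at least $1/2$ the trial passes or its candidate is good.*

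*II. If $f(z)-f^*\le\tau\rho$, then the trial passes with probability at most $(B/t)^q+L\rho/(\tau t^{3/2})$.*

**Proof.** In case II, passing requires Line to overestimate by at least $\tau\rho$. Since $\|y_{t+1}-z\|\le\rho$, the claim follows from Lemma 2, (2) and Markov's inequality.

For item I, we use a moving-comparator argument as in [17]. Put $\bar\gamma=16\rho/t$, so that $\gamma_s\le\bar\gamma$ and $LB\bar\gamma\le\tau$. Let $w_s=\Pi(\nabla f(y_s)/\tau)$ and $w_0=w_1$. Then

$$\langle\nabla f(y_s),w_s\rangle\ge G(y_s)-\tau,\qquad\|w_s-w_{s-1}\|\le L\bar\gamma/\tau.\tag{3}$$

The optimality condition of the projection defining $u_s$ gives

$$\langle g_s,w_s-u_s\rangle\le\frac{M_s}2\big(\|w_s-u_{s-1}\|^2-\|w_s-u_s\|^2-\|u_s-u_{s-1}\|^2\big).$$

Let $\xi_s$ and $\xi_s'$ be the noise in $g_s$ and $g_s'$, and define

$$e_s=\langle\xi_s,u_{s-1}-w_s\rangle+\langle\xi_s',u_s-u_{s-1}\rangle.$$

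Since $u_s$ is determined before $g_s'$ is drawn, the $e_s$ are martingale differences with $|e_s|_p\le4\sigma$. Moreover,

$$\langle\xi_s,u_s-w_s\rangle=e_s+\langle g_s-g_s',u_s-u_{s-1}\rangle\le e_s+a_s+\frac{M_s}2\|u_s-u_{s-1}\|^2.$$

Adding the last two inequalities yields

$$\langle\nabla f(y_s),w_s-u_s\rangle\le\frac{M_s}2\big(\|w_s-u_{s-1}\|^2-\|w_s-u_s\|^2\big)+a_s+e_s.\tag{4}$$

We multiply (4) by $\gamma_s$ and sum, working on the event of Lemma 4. Put $D_s=\|w_s-u_s\|^2\in[0,4]$. By (3), the bracket in (4) is at most $D_{s-1}-D_s+4L\bar\gamma/\tau$. Since $\gamma_s$ is non-increasing and $M_s$ is non-decreasing, the positive increments of $\gamma_sM_s$, starting from zero, sum to at most $\bar\gamma M_t$. By summation by parts, the first terms on the right of (4) contribute at most

$$2\bar\gamma M_t+2\rho M_tL\bar\gamma/\tau\le64\tau\rho B/t+4\tau\rho\le5\tau\rho.$$

Next, $\sum_s\gamma_sa_s\le32\tau\rho$. By (1) and (2), $\mathbb E|\sum_s\gamma_se_s|\le16\tau\rho(B/t)^q$, so this sum is at most $\tau\rho$ with probability at least $7/8$. Finally, smoothness gives

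$$\sum_s\gamma_s\langle\nabla f(y_s),u_s\rangle\le f(z)-f(y_{t+1})+\tau\rho.$$

Combining these bounds with (3), with probability at least $3/4$ we have

$$\sum_s\gamma_sG(y_s)\le f(z)-f(y_{t+1})+40\tau\rho.$$

Line errs by more than $\tau\rho$ with probability at most $(B/t)^q+t^{-1/2}\le1/8$. Outside these exceptional events, a trial that does not pass satisfies $\sum_s(\gamma_s/\rho)G(y_s)\le43\tau$. Its candidate then fails to be good with probability at most $43/350<1/8$. The exceptional probabilities total at most $1/2$. □

Until a good point is found, small radii tend to pass and a sufficiently large radius tends not to. Each round of Search thus confines the correct level to an interval short enough to be tested in the next round.

**Lemma 6.** *Let $N\ge1$ satisfy $f(z)-f^*\le N\tau^2/L$, and put $\lambda=1+|\log_2(\eta L)|$. There is a constant $A$, depending only on $p$, such that if*

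$$n\ge A\big[(N+\lambda^2)B+\lambda^4\big],$$

*then $G(\mathrm{Search}(z,\tau,\eta,n))\le400\tau$ with probability at least $1-2^{-20}$.*

**Proof.** Define $i^*$ by $N\le2^{i^*}\eta L<2N$. Then

$$f(z)-f^*\le\tau\rho_{i^*},\qquad L\rho_{i^*}<2N\tau,\qquad|i^*|\le R:=\lambda+\log_2N.$$

Let $k_0\ge0$ be the least integer with $2^{4k_0/5}\ge R$, so that $R^2\ge c2^{8k_0/5}$. We also have $R^2\le C(N+\lambda^2)$ and, by Young's inequality, $N^{2/3}R^{4/3}\le C(N+\lambda^4)$. Consequently, for $k\le k_0$,

$$\frac B{t_k}\le\frac CA2^{-3k/5},\qquad\frac N{t_k^{3/2}}\le\frac C{A^{3/2}}2^{-k/10}.\tag{5}$$

For large $A$ we get $t_{k_0}\ge2$, so round $k_0$ takes place. Also, Lemma 5(I) applies in every round $k\le k_0$ to every level $i\le i^*-k$, because $16L\rho_iB\le32NB\tau2^{-k}\le\tau t_k$.

We exclude three events concerning the rounds $k\le k_0$.

- Some trial at level $i^*$ passes. By Lemma 5(II) and (5), this has probability at most $\sum_{k\le k_0}(2k+25)[(B/t_k)^q+2Nt_k^{-3/2}]\le CA^{-q}$.
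- Some level $i\in I_k$ with $i\le i^*-k$ yields neither a pass nor a good candidate. Since $|I_k|\le4\cdot2^k$, Lemma 5(I) bounds this probability by $\sum_k4\cdot2^k2^{-2k-25}\le2^{-22}$.
- The errors $\zeta$ of Select in these rounds sum to more than $50\tau$. By Lemma 2, (2) and (5), this has probability at most $CA^{-q}$.

For large $A$, the total is at most $2^{-20}$. Assume that none of these events occurs. If a round $k\le k_0$ has a good candidate, then the output has gradient norm at most $400\tau$.

Suppose instead that there is no such candidate. If $i^*\in I_k$, then no trial passes at $i^*$, while some trial passes at each tested level $i\le i^*-k$. Hence

$$i^*-k<\alpha_k\le i^*.$$

For $k\ge1$, this gives $i^*\in\{\alpha_k,\dots,\alpha_k+k-1\}\subseteq I_{k-1}$. Since $i^*\in I_{k_0}$, induction leads to $i^*<\alpha_0\le i^*$, a contradiction. □

### 3.2. Convergence Results with the PL Condition

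From now on, A1–A3 hold. In Lemma 6, a poor choice of $\eta$ costs $\lambda^2B$, which grows as the target decreases. The PL condition removes this cost, because a step size measured at $x_1$ remains informative at every accuracy.

**Lemma 7.** *If $n\ge C(\ell^4+\kappa^2+Q^2)$, then $\mathrm{Calibrate}(n)\in[\frac1{4L},\frac8\mu]$ with probability at least $1-2^{-20}$.*

**Proof.** Since $G(x_1)^2\ge2\mu\Delta$, we have $\sigma n^{-q/2}\le G(x_1)(Q/\sqrt n)^q$. By Lemma 2, with probability at least $1-2^{-21}$,

$$\|v-\nabla f(x_1)\|\le G(x_1)/9\le\|v\|/8.$$

Condition on such a $v$, and put $\varphi(\eta)=(f(x_1)-f(x_1-\eta v))/(\eta\|v\|^2)$. For $\eta\le1/(4L)$, smoothness gives $\varphi(\eta)\ge7/8-L\eta/2\ge3/4$. For $\eta\ge4/\mu$, A2 gives $\varphi(\eta)\le G(x_1)^2/(8\|v\|^2)<1/4$. The grid contains a point of $[4/\mu,8/\mu)$, because $J\ge\ell+\log_2\kappa+3$.

For $\eta\le8/\mu$, one run of Line, divided by $\eta\|v\|^2$, estimates $\varphi(\eta)$ with expected error at most

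$$2\sigma J^{-2q}/\|v\|+8\kappa J^{-3}\le1/100.$$

It therefore errs by at least $1/4$ with conditional probability at most $1/25$. The median does so with probability at most $(4/25)^{J+1}$. A union bound over at most $2J+1$ grid points completes the proof, since $J$ is large. □

The next lemma gives the linear rate. Its noise term is crude, and Stage III will reduce it.

**Lemma 8.** *If $T\ge C\kappa\ell^2$, then*

$$|G(z_{\rm II})|_2\le2^{-cT/\kappa}\sqrt{\mu\Delta}+C\sigma\sqrt{T/\kappa}.$$

**Proof.** Choose $j^*$ with $2^{j^*}\eta_0L\in(\frac12,1]$, so that $|j^*|\le\ell$. The corresponding cycle of Stage I has length at least $T/\ell^2$. By Lemmas 2 and 3,

$$|G(z_{\rm I})|_2\le8\ell\sqrt{L\Delta/T}+C\sigma\le\sqrt{\mu\Delta}+C\sigma.\tag{6}$$

Let $t^*$ be the power of two in $[512\kappa,1024\kappa)$. The pair $(t^*,j^*)$ lies in the range of Stage II. By Lemma 3 and A2, a block with this pair satisfies $G(y)\le G(z)/4+\zeta$. Let $G_{\min}$ be the least gradient norm in the list from which $z_{\rm II}$ is selected. We distinguish two cases.

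*Case 1: a block with the pair $(t^*,j^*)$ is rejected.* Let $X$ be the largest among the errors $\zeta$ of blocks with this pair and the errors of the values $v,v'$ computed at length $t^*$. There are at most $2T/t^*+1$ such errors, each with conditional second moment at most $C\sigma^2$. Thus $\mathbb EX^2\le C\sigma^2T/\kappa$. At the rejected block,

$$G(z)\le v+X\le2v'+X\le2G(y)+3X\le G(z)/2+5X.$$

Hence $G_{\min}\le10X$.

*Case 2: no such block is rejected.* Then the stage never moves beyond $(t^*,j^*)$, and its blocks have total length greater than $T-t^*$. The rejected blocks have total length at most

$$\sum_{t\le t^*}t\big(2\sqrt{T/t}+1\big)\le11\sqrt{Tt^*},$$

where sums over $t$ run over powers of two. If $s_t$ blocks of length $t$ are accepted, it follows that $\sum_tts_t\ge T/2$. Since $\sum_{t\le t^*}t(1/t^*+t^{-1-2q})\le C$, some $t$ satisfies

$$s_t\ge cT\big(1/t^*+t^{-1-2q}\big).\tag{7}$$

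Let $e_t$ be the absolute error of the initial value $v$ at length $t$. Let $\Sigma_t$ be the sum of the squared errors of all values $v'$ at that length. The $i$-th accepted point has estimated norm at most $2^{-i}(G(z_{\rm I})+e_t)$. More than $s_t/2$ accepted points have $i\ge s_t/2$, and one of them has squared error at most $2\Sigma_t/s_t$. By (7),

$$G_{\min}\le2^{-cT/\kappa}G(z_{\rm I})+CX',\qquad X'^2=\sum_t\Big(e_t^2+\frac{t^{1+2q}\Sigma_t}T\Big).$$

A block of length $t$ contributes at most $C\sigma^2t$ to $t^{1+2q}\Sigma_t$ in conditional expectation, and the lengths total at most $T$. Also, $\mathbb Ee_t^2\le C\sigma^2t^{-2q}$. Thus $\mathbb EX'^2\le C\sigma^2$.

The variables $X$ and $X'$ are defined on every outcome, with absent errors counted as zero. So we always have $G_{\min}\le2^{-cT/\kappa}G(z_{\rm I})+10X+CX'$. The claim follows from (6) and Lemma 2(II). □

**Lemma 9.** *Let step $n$ of Stage III map $z$ to $z'$, and let $m\in\{2,3\}$. Then $|G(z')|_m\le|G(z)|_m+C\sigma n^{-q}$. Moreover,*

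$$|G(z')|_m\le2^{-5}|G(z)|_m+C\sigma(K/n)^q\tag{8}$$

*in each of the following cases:*

*I. $K=\kappa+\ell^2$ and $n\ge C(\kappa+\ell^4)$;*

*II. $K=\kappa$ and $n\ge C(\kappa+\ell^4+Q^2)$.*

**Proof.** The first claim holds because $z$ belongs to the list given to Select.

For (8), condition on the history before the step, and let $A'$ be a large constant. If $G(z)\le A'\sigma(K/n)^q$, retaining $z$ in the list is enough. Otherwise, Lemma 2 gives $G(z)/2\le10^6\tau\le2G(z)$ with probability at least $1-2^{-20}$. On this event, A2 permits $N=2\cdot10^{12}\kappa$ in Lemma 6, and

$$B\le1+C(A')^{-1/q}n/K.$$

If $A'$ is large, the hypothesis of Lemma 6 therefore holds whenever $\lambda^2=O(K)$ and $n\ge C(K+\lambda^4)$.

In case I, this applies to the search with $\eta_0$, for which $\lambda=\ell$. Case II follows from case I when $\kappa\ge\ell^2$. When $\kappa<\ell^2$, we have $\kappa^2\le\ell^4$, so Lemma 7 applies. The calibrated search then has $\lambda\le4+\log_2\kappa$, and hence $\lambda^4=O(\kappa)$, except with probability $2^{-20}$.

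Outside an event $F$ of conditional probability at most $2^{-18}$, the list thus contains a point with gradient norm at most $400\tau\le2^{-10}G(z)$. Taking $F$ empty when $G(z)$ is small, in all cases we obtain

$$G(z')\le(2^{-10}+\mathbf 1_F)G(z)+A'\sigma(K/n)^q+\zeta,\qquad|\zeta|_3\le C\sigma n^{-q}.$$

Minkowski's inequality and $2^{-10}+2^{-6}\le2^{-5}$ give (8). □

Lemmas 8 and 9 yield the main result.

**Theorem 1.** *Assume A1–A3. For every $\eta_0>0$, Algorithm 1 makes at most $C_0T$ oracle calls and has the following guarantees.*

*I. If $T\ge C\kappa\ell^5$, then*

$$\mathbb E f(\hat x_T)-f^*\le C\Delta e^{-cT/\kappa}+C\frac{\sigma^2}\mu\Big(\frac{\kappa+\ell^2}T\Big)^{2(p-1)/p}.$$

*II. If $T\ge C(\kappa\ell^5+Q^{5/2})$, then*

$$\mathbb E f(\hat x_T)-f^*\le C\Delta e^{-cT/\kappa}+C\frac{\sigma^2}\mu\Big(\frac\kappa T\Big)^{2(p-1)/p}.$$

**Proof.** The calls were counted in Section 2.3. Take $K$ from the corresponding case of Lemma 9, and let $n_0$ be the least power of two to which that case applies. The hypothesis gives $n_0\le T$ and $\kappa\ell^4\le\kappa^{1/5}T^{4/5}$. In case II it also gives $Q^2\le T^{4/5}$. In both cases, therefore, $(n_0/T)^5\le C\kappa/T$.

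The steps before $n_0$ increase $|G(z)|_2$ by at most $C\sigma$ in total. Iterating (8) over the remaining steps and using Lemma 8, we obtain

$$\begin{aligned}|G(\hat x_T)|_2&\le C\Big(\frac{n_0}T\Big)^5\big(|G(z_{\rm II})|_2+C\sigma\big)+C\sigma\Big(\frac KT\Big)^q\sum_{j\ge0}2^{-(5-q)j}\\&\le C2^{-cT/\kappa}\sqrt{\mu\Delta}+C\sigma\sqrt{\kappa/T}+C\sigma(K/T)^q.\end{aligned}$$

Since $q\le1/2$ and $\kappa\le T$, the last term absorbs the middle one. Square this bound and apply A2. □

By item II, for $0<\varepsilon\le\Delta$, an expected error of at most $\varepsilon$ is reached with

$$O\Big(\kappa\ln\frac\Delta\varepsilon+\kappa\Big(\frac{\sigma^2}{\mu\varepsilon}\Big)^{\frac p{2(p-1)}}\Big)+O\big(\kappa\ell^5+Q^{5/2}\big)\tag{9}$$

oracle calls. The second summand does not depend on $\varepsilon$. The budget need not be known either: running the algorithm for $T=2,4,8,\dots$ and reporting the latest completed output changes only the constants.

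### 3.3. Convergence with Local Constants

Because the method is given no constants, it is not tied to their global values.

**Theorem 2.** *Assume A1–A3, fix $r>0$, and let $\mathcal S=\{x:f(x)-f^*\le r\}$. Suppose that $\nabla f$ is $L_r$-Lipschitz on every ball in $\mathcal S$, and that A2 and A3 hold at points of $\mathcal S$ with constants $\mu_r$ and $\sigma_r$, where $\mu\le\mu_r\le L_r\le L$. Then, for every $\eta_0>0$,*

$$\limsup_{T\to\infty}T^{2q}\big(\mathbb Ef(\hat x_T)-f^*\big)\le C\frac{\sigma_r^2}{\mu_r}K_r^{2q},\qquad K_r=\frac{L_r}{\mu_r}+\log_2^2(2\kappa).$$

**Proof.** In this proof, constants hidden by $O(\cdot)$ may depend on the instance, but not on $b$, $n$ or $T$.

Fix $\tilde\sigma>\sigma_r$. By A1 and A2, there is a $\beta>0$ such that $\mathcal S$ contains the ball of radius $10^7\beta/\mu$ around every $z$ with $G(z)\le2\beta$. Put $\tilde G=\min\{G,\beta\}$.

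Two applications of Lemma 2(II) give $|G(z_{\rm II})|_3\le G(x_1)+C\sigma$. By Lemma 9 with $m=3$, the points entering and leaving step $n$ therefore satisfy

$$\mathbb E\,G(z)^3=O(n^{-3q}).\tag{10}$$

Next, for all sufficiently large $b$ and every $x$,

$$\big|\min\{\|\mathrm{Est}(x,b)\|,\beta\}-\tilde G(x)\big|_2\le C\tilde\sigma b^{-q}.$$

If $G(x)\le2\beta$, this is Lemma 2(I) at a point of $\mathcal S$. Otherwise the difference is at most $\beta$, and it vanishes unless the estimation error exceeds $\beta$. That event has probability $O(b^{-3q})$, which proves the bound. Truncation preserves order, so the proof of Lemma 2(II) now applies to $\tilde G$ and gives $|\zeta|_2\le C\tilde\sigma b^{-q}$ for large $b$.

Suppose that step $n$ starts with $G(z)<\beta$. Apart from Select, the proof of Lemma 6 uses A1 and A3 only within distance $\rho_{i^*}$ of $z$. Take $N=2\cdot10^{12}L_r/\mu_r$ and $\tau$ as in the proof of Lemma 9. Then

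$$\rho_{i^*}<2N\tau/L_r\le8\cdot10^6\beta/\mu,$$

so this ball lies in $\mathcal S$.

On the event of Lemma 7, the calibrated step size satisfies $1+|\log_2(\eta L_r)|\le4+\log_2\kappa$. In particular, $k_0$ is bounded, so the batch sizes $t_k$ with $k\le k_0$ are large when $n$ is large. Hence Lemma 6 holds for $\tilde G$ with the constants $L_r$ and $\tilde\sigma$. For large $n$, the proof of Lemma 9 then gives

$$|\tilde G(z')|_2\le2^{-5}|\tilde G(z)|_2+C\tilde\sigma(K_r/n)^q+\beta\Pr(G(z)\ge\beta)^{1/2}.$$

By (10), the last term is $O(n^{-3q/2})$. Iterating, we find $\limsup_TT^q|\tilde G(\hat x_T)|_2\le C\tilde\sigma K_r^q$.

Finally, $f-f^*\le\tilde G^2/(2\mu_r)+G^3/(2\mu\beta)$ everywhere. By (10), the second term has expectation $O(T^{-3q})$ at $\hat x_T$. Letting $\tilde\sigma$ decrease to $\sigma_r$ completes the proof. □

## 4. Results and Discussion

### 4.1. Comparison with Earlier Bounds

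Ou and Wang [7, Theorem 3.1] prove the following lower bound. Fix $p\in(1,2]$, let $\kappa$ and $\Delta/\varepsilon$ exceed suitable constants, and let the dimension be sufficiently large. Then any randomized gradient-only algorithm with expected error at most $\varepsilon$ on all instances of A1–A3 with initial gap at most $\Delta$ needs

$$\Omega\Big(\kappa\ln\frac\Delta\varepsilon+\kappa\Big(\frac{\sigma^2}{\mu\varepsilon}\Big)^{\frac p{2(p-1)}}\Big)$$

calls. The first summand of (9) is therefore optimal up to a factor depending only on $p$, even among methods that know every parameter.

In the setting of [1], where $p=2$ and $\eta_0=1/L$, we have $\ell=1$. Theorem 1(I) then gives $O(\Delta e^{-cT/\kappa}+L\sigma^2/(\mu^2T))$ for all $T\ge C\kappa$.

**Table 1.** Noise terms under the PL condition. The first row restores the dependence on $L$ and $\sigma$ in the cited proofs.

| Method | Parameters used | Noise | Noise term |
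|---|---|---|---|
| Sine [1], cosine [3] | $L$ | $p=2$ | $\frac{\sigma^2}\mu(\kappa/T)^{2/3}$ |
| Exponential [4] | $L$ | $p=2$ | order $\ln T/T$ |
| Tuned SGD [6] | $L,\mu$ | $p=2$ | $\frac{\sigma^2}\mu\,\kappa/T$ |
| Centered clipping [7] | $L,\mu,\sigma,p,\Delta$ | $1<p\le2$ | $\frac{\sigma^2}\mu(\kappa/T)^{2q}$ times logarithms, with high probability |
| **Theorem 1(II)** | **none** | $1<p\le2$ | $\frac{\sigma^2}\mu(\kappa/T)^{2q}$ |

### 4.2. Limitations

The theorems concern Algorithm 1, which is adaptive and returns a selected point. They do not improve the last-iterate bound for the unmodified method of [1]. The sine shape enters only through Lemma 1, so other schedules with those properties work equally well.

The numerical constants are very large, and no experiments are reported. The guarantees are in expectation. The thresholds on $T$ are not claimed to be optimal, and the one in Theorem 1(II) grows as the actual initial gap decreases. Item I does not have this dependence.

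## 5. Conclusions

Warm-restarted sine cycles can attain the minimax rate for smooth PL functions without knowledge of the objective or of the noise, even when the variance is infinite. The extra cost of adaptation is independent of the target accuracy, and the leading term eventually reflects the constants near the solution set. It remains to determine the smallest possible one-time cost, and whether the term $\log_2^2(2\kappa)$ in Theorem 2 can be removed.
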